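# Output Agreement with Private Tickets Is Universal

Claude

*Autonomous unpublished manuscript*

Output agreement pays a player for matching a peer's report. It uses short reports and no knowledge of the players, but its general guarantee covers only common knowledge, which arbitrarily little noise can destroy. We remove this limit with *tickets*: private strings of random numbers, independent of the task. Only the holder of the shorter ticket is scored, and a player whose ticket is blank answers the designer's query.

Consider two players with finitely many signals and a common prior. This one mechanism elicits a query in strict equilibrium if and only if a designer who *knew the prior and could observe the peer's signal* could elicit it. For a yes/no query, each player reports one bit. Without tickets, eliciting one bit exactly can force the peer to reveal her whole signal.

Our main technical result gives incentives that do not depend on the information structure. For every $L\ge1$, a strict equilibrium reproduces the incentives of any verified score, up to normalization, with mean error $O(1/L)$. In this equilibrium only an $O(L\gamma)$ fraction of nonblank tickets carry a margin below $\gamma$. In the same mechanism, if truthful yes/no answers disagree with probability $\varepsilon$, a strict equilibrium with constant incentives errs with probability at most $4\varepsilon$. These are existence results: the players must know the information structure, and other equilibria remain.

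Additional Key Words and Phrases: Information elicitation, output agreement, peer prediction, approximate common knowledge

## 1. INTRODUCTION

A requester who cannot check an answer can still ask two people and pay for a match. This is the rule behind the ESP Game [von Ahn and Dabbish 2004]. A worker may know a great deal about an image, but she sends only a label, and the requester needs no model of what she knows.

Waggoner and Chen [2013] showed that such *output agreement* mechanisms elicit the answer that is correct according to the players' common knowledge. They contrasted this with peer prediction [Miller et al. 2005]. Peer prediction elicits private information, but the designer must know the prior, and each report must capture the reporter's beliefs in full. For a restaurant review, that means far more than a number of stars.

Neither option is satisfactory when information is rich and noisy. If every pair of signals has positive probability, nothing nontrivial is common knowledge. Even players who almost always agree may have no informative strict equilibrium of output agreement. So a basic question remains. Can a designer who knows nothing about the players obtain the answer she wants, without collecting everything else they know?

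**This paper.** We show that she can, in the usual sense of strict equilibrium, whenever she could do so by knowing the prior and observing the peer's signal. The reward is still one unit for a match.

The designer gives the players two random strings, one extending the other by a single entry, and scores only the holder of the shorter string. A player with a blank ticket answers the query. Her peer's answer, averaged over tickets, acts as a scoring rule for it. The peer answers this way because she may herself be scored against someone with a longer ticket, and so on. Only two tickets are ever issued.

The difficulty is to sustain this regress without losing the incentives. Each step passes through a conditional expectation, which weakens differences between signals, and correcting an error at one step seems to require greater sensitivity at the next. We prove that one fixed sensitivity suffices at every step.

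**Contributions.** Signals are finite and there is a common prior. Except in item 4, there are two players.

1. *Universality* (Theorem 5.3). The mechanism strictly elicits exactly the queries that can be elicited by observing the peer's signal. Without tickets, exact elicitation of one bit can require reports of length logarithmic in the number of signals, even with a known prior (Theorem 3.3).
2. *Uniform incentives* (Theorem 5.4). Allowing mean error $O(1/L)$, the margins at every depth can be bounded independently of the prior and the number of signals. For two labels, this tradeoff is optimal for the mechanism up to a constant (Proposition 5.6).
3. *Approximate common knowledge* (Theorem 5.5). Yes/no answers that disagree with probability $\varepsilon$ are elicited with error at most $4\varepsilon$ and constant incentives.
4. *Extensions for two labels.* Variants of the mechanism tolerate small signal-dependent biases (Theorem 5.7) and achieve universality for any number of players (Theorem 5.8).

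### 1.1. Related Work

With a known prior, the elicitable finite-valued reports are described by power diagrams [Lambert and Shoham 2009; Frongillo and Witkowski 2017]. That class is our benchmark. Mechanisms that do not know the prior typically collect signals together with predictions [Prelec 2004; Zhang and Chen 2014; Schoenebeck and Yu 2023], or use many similar tasks [Dasgupta and Ghosh 2013; Kong 2020]. Asking the players to describe their environment, as in implementation theory [Maskin 1999], requires longer reports still.

The closest work concerns reports coarser than signals. Zheng et al. [2021] establish limits in the multi-task setting. Frongillo et al. [2025] show that several standard mechanisms support very few reporting thresholds when signals are real-valued, and recover some flexibility in a Gaussian model. Chen et al. [2026] elicit rankings from richer signals under an order-consistency assumption. We know of no earlier mechanism that attains the known-prior benchmark on every finite information structure with reports of bounded length.

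Several ingredients are borrowed. Rahman [2012] uses secret recommendations to give a monitor incentives, in a known environment. Our nested tickets recall the electronic mail game [Rubinstein 1989] and the link between rationalizability and correlation devices [Brandenburger and Dekel 1987]. Random thresholds go back to Becker et al. [1964], and self-supporting sets are modeled on the self-generating sets of Abreu et al. [1990]. The first step of Theorem 4.3 is a variational form of the regularity lemma of Trevisan et al. [2009]. The second step, which makes the approximating functions support one another, appears to be new.

## 2. A MODEL OF ELICITATION WITH TICKETS

There are two players. When $i$ denotes one, $j$ denotes the other. Player $i$ observes a signal $X_i$ in a finite set $\mathcal X_i$, each of whose elements has positive probability. The joint distribution, or *information structure*, is common knowledge between the players. In the partition model of Waggoner and Chen [2013], a signal is a cell of a player's partition.

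Let $C_i$ be the set of functions $\mathcal X_i\to[-1,1]$. For functions $f$ of $X_i$ and $g$ of $X_j$, write

$$E_i g(x)=\mathbb E[g(X_j)\mid X_i=x],\qquad \langle f,g\rangle=\mathbb E[f(X_i)g(X_j)].$$

Norms are taken under the prior.

**Mechanisms and equilibria.** A mechanism draws a pair of *tickets*, independently of the signals, and shows each player her own. The players report simultaneously and receive bounded payments that depend on tickets and reports. A strategy maps a signal and a ticket to a report. An equilibrium is *strict* if, for every signal and almost every ticket, the prescribed report is the unique best response.

**Queries.** Fix a finite set $A$ of $m\ge2$ labels. A *query* for player $i$ is a map $T_i:\mathcal X_i\to A$ specifying her truthful answer.

*Definition 2.1.* A *check* for player $i$ is a function $u_i:A\times\mathcal X_j\to[0,1]$. Its expected score is $U_i(a,x)=\mathbb E[u_i(a,X_j)\mid X_i=x]$. A query $T_i$ is *checkable* if, for some check, $T_i(x)$ uniquely maximizes $U_i(\cdot,x)$ for every $x$.

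A check may be tailored to the prior and uses the peer's true signal. Since scores can be rescaled, the following queries are checkable.

- Any answer that is common knowledge: pay for matching it.
- The entire signal, if distinct signals give distinct beliefs about $X_j$: use a strictly proper scoring rule.
- Every query, if these beliefs are linearly independent: then $E_i$ is onto.
- The best guess, when unique, of a finite-valued hidden truth $Y$, provided that the signals are independent given $Y$ and the conditional laws of $X_j$ given $Y$ are linearly independent. Here one solves $\mathbb E[u_i(a,X_j)\mid Y]=\mathbf 1[a=Y]$.

## 3. IMPOSSIBILITY RESULTS

### 3.1. What no mechanism can elicit

PROPOSITION 3.1. *Consider any mechanism with report set $A$, possibly tailored to the prior, and any strategy of player $j$. If at some ticket $T_i(x)$ is player $i$'s unique best response for every $x$, then $T_i$ is checkable.*

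PROOF. Let $u_i(a,y)$ be her expected payment for reporting $a$, given that ticket and $X_j=y$. It does not depend on $X_i$, because tickets are independent of signals. Rescale it to $[0,1]$. □

### 3.2. What goes wrong without tickets

Ordinary output agreement pays both players $h(d(a_1,a_2))$, where $d$ is a metric and $h$ is nonincreasing.

PROPOSITION 3.2. *For every $\varepsilon>0$, there are an information structure and nearly balanced yes/no queries that disagree with probability below $\varepsilon$, such that every strict equilibrium of every ordinary output agreement mechanism is constant.*

PROOF. Draw a uniform edge of the path $1,2,\dots,2N$. Player 1 sees its odd endpoint and player 2 its even endpoint. Ask whether the observed number is at most $N$. The answers disagree with probability $1/(2N-1)$.

Let $a_v$ be the report at vertex $v$. Strictness at vertex 1 gives $a_1=a_2$. If $a_{v-1}=a_v$ and $v<2N$, vertex $v$ earns the same from $a_{v+1}$ as from $a_v$. Strictness therefore forces $a_v=a_{v+1}$. □

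Knowing the prior does not make short reports sufficient either.

THEOREM 3.3. *For every $N\ge2$, there is an information structure with $N$ signals per player, in which every query is checkable, with the following property. Consider any mechanism in which player 1 has $k$ possible reports, and player 2 has $r$ possible reports and $t$ possible tickets. Suppose that, in a strict equilibrium, player 1's unique best response at some ticket determines the parity of her signal. Then*

$$r^t\ \ge\ 1+(N-1)\Big/\binom k2 .$$

Without tickets ($t=1$), some player thus needs $\Omega(\log N)$ bits. If player 1 sends one bit, player 2 must send her whole signal. Bounded reports require unboundedly many tickets.

PROOF. Let $\Pr[X_1=x,X_2=y]\propto M^{xy}$ on $\{1,\dots,N\}^2$. Partition the values of $y$ into $\ell$ blocks $B$, ordered by their largest elements, and put $F_B(x)=\sum_{y\in B}M^{xy}$.

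As $M\to\infty$, we have $F_B(x)\sim M^{x\max B}$. By the rearrangement inequality, the diagonal term dominates every $\ell\times\ell$ minor of the matrix $(F_B(x))$. Fix $M$ so that all these minors are positive, for all partitions. The partition into singletons shows that the prior has full rank, so every query is checkable.

By Cramer's rule, any $\ell+1$ rows satisfy a linear relation whose coefficients strictly alternate in sign. Hence no linear combination of the $F_B$ strictly alternates in sign at $\ell+1$ points.

Now group player 2's signals by the map from tickets to reports that they use. This gives $\ell\le r^t$ blocks. Player 1's payoff difference between two reports has the sign of a linear combination of the $F_B$. Her report changes at each of the $N-1$ steps from $x$ to $x+1$, so some pair of reports accounts for $q\ge(N-1)/\binom k2$ steps. The payoff difference for that pair strictly alternates at $q+1$ points. Thus $q+1\le\ell$. □

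## 4. FORMALIZING SELF-SUPPORT

We first isolate the mathematical problem. Let $\operatorname{clip}(z)=\max(-1,\min(1,z))$. Suppose a player answers $+1$ when $z$ exceeds a uniform threshold in $[-1,1]$, and $-1$ otherwise. Her mean answer is then $\operatorname{clip}(z)$.

To accommodate biases later, we allow *response curves*

$$\varphi(z)=\tfrac12\operatorname{clip}(z+\beta)+\tfrac12\operatorname{clip}(z-\beta),\qquad |\beta|\le1,$$

where $\beta$ may depend on the player and her signal. We suppress this dependence and apply $\varphi$ pointwise. Each curve is continuous, odd and nondecreasing, and satisfies $\min(z/2,1)\le\varphi(z)\le1$ for $z\ge0$. The case $\beta=0$ is $\operatorname{clip}$.

*Definition 4.1.* A pair of sets $F_1\subseteq C_1$, $F_2\subseteq C_2$ is *self-supporting* if every $f\in F_i$ is a finite convex combination of functions $\varphi(\lambda E_i g)$, with $g\in F_j$ and $\lambda\ge1$. The pair has *gain* $L$ if one can always take $\lambda=L$.

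Thus each behavior in $F_i$ is a mixture of responses to behaviors in $F_j$. The gain measures how sensitive these responses must be. With no bound on the gain, self-support costs nothing.

LEMMA 4.2. *For $\varphi=\operatorname{clip}$, there is a self-supporting pair such that every $g\in C_j$ has a counterpart $g'\in F_j$ with $E_i g'=E_i g$.*

PROOF. Let $F_j=\{\operatorname{clip}(\lambda E_j f):f\in C_i,\ \lambda\ge1\}$ for each $j$. Given $g$, let $g'$ minimize $\frac12\|g'\|_2^2$ over $C_j$ subject to $E_i g'=E_i g$.

All constraints are linear, so Lagrange multipliers exist. That is, for some function $w$ of $X_i$, the function $g'$ minimizes $\frac12\|g'\|_2^2-\langle w,g'\rangle$ over $C_j$. Hence $g'=\operatorname{clip}(E_j w)\in F_j$.

Finally, $\operatorname{clip}(\lambda E_i g)=\operatorname{clip}(\lambda E_i g')$, so the pair is self-supporting. □

The gains in this lemma can be arbitrarily large. Our main technical result is that a fixed gain loses little, on every information structure.

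THEOREM 4.3. *For every information structure, choice of response curves and $L\ge1$, there is a self-supporting pair $(S_1,S_2)$ of gain $L$, closed under negation, with the following property. For every $g\in C_j$, some $g'\in S_j$ satisfies*

$$\|E_i g-E_i g'\|_1\le\frac{27}{2L}.$$

PROOF. Write $\Phi_i(F)=\operatorname{conv}\{\varphi(LE_i g):g\in F\}$. A pair has gain $L$ exactly when $F_i\subseteq\Phi_i(F_j)$ for both $i$. Let $(S_1,S_2)$ be the union of all such pairs. By monotonicity it is itself such a pair, and so it is the largest one.

The pair $(\Phi_1(S_2),\Phi_2(S_1))$ also has gain $L$. Therefore $S_i=\Phi_i(S_j)$, which is convex. Since $\varphi$ is odd, $S_i$ contains $0$ and is closed under negation. The set $\Phi_i(\overline{S_j})$ is compact and contains $S_i$, so the closures also form a pair of gain $L$. Hence $S_i$ is compact.

For a function $f$ of $X_i$, define

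$$\nu_i(f)=\max_{s\in S_j}\langle f,s\rangle\ \ge 0 .$$

Let $H(z)=\int_0^z\varphi$, and let $Q(v)=\sup_z(vz-H(z))$ for $v\in[-1,1]$. The lower bound on $\varphi$ gives $0\le Q(v)\le v^2$. The function $Q$ is convex and continuous. Moreover, $vz-Q(v)\le H(z)$, with equality exactly when $v=\varphi(z)$. So $\varphi(z)$ is the unique maximizer of $vz-Q(v)$.

*Step 1: every function has an approximation whose residual is nearly uncorrelated with $S_j$.* Given $f\in C_i$, minimize $\mathbb E[H(z)-fz]$ over the compact convex set of functions $z=LE_i s$ with $s\in S_j$. At a minimizer put $f'=\varphi(z)\in S_i$.

The first-order condition is $\mathbb E[(f'-f)(LE_i s-z)]\ge0$ for all $s\in S_j$. Therefore

$$L\,\nu_i(f-f')\le\mathbb E[(f-f')z]\le\tfrac12. \tag{1}$$

The last inequality holds pointwise, since $(f-\varphi(z))z\le|z|(1-|\varphi(z)|)\le\frac12$.

*Step 2: two functions that are nearly uncorrelated with the sets $S_i$ are nearly uncorrelated with each other.* We claim that, for all $f\in C_1$ and $g\in C_2$,

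$$\langle f,g\rangle\le\tfrac12\nu_1(f)+\tfrac12\nu_2(g)+\frac{3}{2L}\big(\mathbb E\,Q(f)+\mathbb E\,Q(g)\big). \tag{2}$$

Let $(f^*,g^*)$ maximize the left side minus the right side. Then $f^*$ solves

$$\max_{f\in C_1}\ \min_{s\in S_2}\ \Big\{\langle f,g^*-s/2\rangle-\frac{3}{2L}\mathbb E\,Q(f)\Big\}.$$

The expression is continuous, concave in $f$ and affine in $s$. By the minimax theorem, there is $s^*\in S_2$ such that $f^*$ maximizes it at $s=s^*$. Maximizing pointwise gives

$$f^*=\varphi\Big(LE_1\big(\tfrac23g^*+\tfrac13(-s^*)\big)\Big).$$

The function inside $E_1$ belongs to $\operatorname{conv}(S_2\cup\{g^*\})$. The same argument applies to $g^*$. Consequently

$$\big(\operatorname{conv}(S_1\cup\{f^*\}),\ \operatorname{conv}(S_2\cup\{g^*\})\big)$$

is self-supporting with gain $L$. By maximality, $f^*\in S_1$ and $g^*\in S_2$. But then both $\nu_1(f^*)$ and $\nu_2(g^*)$ are at least $\langle f^*,g^*\rangle$. The maximum is therefore nonpositive, which proves (2).

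*Step 3: combining the bounds.* Given $g\in C_j$, take $g'$ from Step 1. Let $f=\operatorname{sign}E_i(g-g')$, and take $f'$ from Step 1. Apply (2) to $(f-f')/2$ and $(g-g')/2$. Using (1) and $Q\le1$,

$$\tfrac14\langle f-f',g-g'\rangle\le\frac1{4L}+\frac3L .$$

Also $\langle f',g-g'\rangle\le1/(2L)$ by (1), because $f'\in S_i$. Hence

$$\|E_i(g-g')\|_1=\langle f,g-g'\rangle\le\frac{13}L+\frac1{2L}.\qquad\square$$

When the players nearly agree, the error vanishes with their disagreement, even though the gain stays constant.

PROPOSITION 4.4. *Let $\varphi=\operatorname{clip}$ and $L=3$. For any $f_1\in C_1$ and $f_2\in C_2$, there are functions $f_i'=\operatorname{clip}(3E_i s_j)$, with $s_j\in S_j$, such that*

$$\|f_1-f_1'\|_2^2+\|f_2-f_2'\|_2^2\le2\,\mathbb E\big(f_1(X_1)-f_2(X_2)\big)^2 .$$

PROOF. Take $f_i'=\operatorname{clip}(z_i)$ from Step 1. Put $e_i=f_i-f_i'$, $e=e_1-e_2$ and $d=f_1-f_2$.

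Pointwise, $e_iz_i\le e_if_i'$, since $e_iz_i\le0$ wherever $|z_i|>1$. So (1) gives $3\nu_i(e_i)\le\mathbb E[e_if_i']$. We also have $\mathbb E[e_if_j']\le\nu_i(e_i)$. Subtracting and summing over $i$,

$$0\le2\big(\nu_1(e_1)+\nu_2(e_2)\big)\le\mathbb E[e(f_1'-f_2')]=\mathbb E[e(d-e)].$$

Let $\Sigma=\|e_1\|_2^2+\|e_2\|_2^2$. Here $Q(v)=v^2/2$, so applying (2) to $e_1/2$ and $e_2/2$ gives

$$\tfrac12\big(\Sigma-\|e\|_2^2\big)=\langle e_1,e_2\rangle\le\nu_1(e_1)+\nu_2(e_2)+\tfrac14\Sigma\le\mathbb E[e(d-e)]+\tfrac14\Sigma .$$

Thus $\Sigma/4\le\mathbb E[ed-e^2/2]\le\|d\|_2^2/2$. □

## 5. OUTPUT AGREEMENT WITH TICKETS

*Definition 5.1.* Fix $\rho\in(0,1)$. *Ticketed output agreement* draws, all independently:

- a uniformly random player to be *scored*;
- a depth $K\ge0$, with $\Pr[K=k]=(1-\rho)\rho^k$;
- uniform numbers $R_1,R_2,\dots$ in $[0,1]$.

The scored player receives $(R_1,\dots,R_K)$ and the other receives $(R_1,\dots,R_{K+1})$. Roles are not announced. Each player reports one label. The scored player is paid 1 if the labels match, and every other payment is 0. If $K=0$, the label of the player with the blank ticket is recorded as her answer.

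An answer is recorded with probability $1-\rho$. To obtain both players' answers in every run, collect them before distributing tickets, and use a player's answer as her report if her ticket is blank. This scales the incentives for the answer by $(1-\rho)/2$.

A player with a blank ticket $\emptyset$ is certainly scored. With any other ticket $\tau$, she is scored with probability $\pi=\rho/(1+\rho)$. Given that she is scored, her peer holds a *child* $(\tau,R)$ of her ticket, with $R$ uniform and independent of the signals.

Let $W_i(a\mid x,\tau)$ be her conditional probability of a match if she reports $a$. Her expected payment is $W_i$ at the blank ticket and $\pi W_i$ elsewhere. Her *margin* is the value of $W_i$ at her prescribed label, minus its largest value at another label.

Call a strategy profile *$c$-firm* if, for every player, signal, ticket $\tau$ and $\gamma>0$,

$$\Pr_R\big[\text{the margin at }(\tau,R)\text{ is at most }\gamma\big]\le c\gamma .$$

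Firmness implies strictness at nonblank tickets, and it imposes the same bound at every depth.

**An example.** Take the example of Waggoner and Chen [2013, Fig. 1]. Three states have probabilities $0.40$, $0.35$ and $0.25$. Player 1 should say ★ in the first state and △ otherwise. Player 2 cannot distinguish the first two states, and should say ★ in those and △ in the third. In ordinary output agreement, player 1 deviates to always saying ★.

Suppose instead that player 2 is truthful on two thirds of the children of player 1's ticket, and says △ on the rest. Player 1 now expects ★ with probability $2/3$ in the first state and $7/18$ otherwise, so truth is her strict best response. Player 2's truthful tickets are supported by truthful children. Her constant tickets are supported by constant children.

The next lemma does this in general.

LEMMA 5.2. *Let $(F_1,F_2)$ be self-supporting for $\varphi=\operatorname{clip}$. Order the labels. For each player $i$ and labels $a<b$, choose $g_{ab}\in F_j$, and put $g_{ba}=-g_{ab}$. There are pure strategies for the nonblank tickets, with almost surely positive margins, such that*

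$$W_i(a\mid x,\emptyset)=\frac1m+\frac1{m(m-1)}\sum_{b\ne a}E_i g_{ab}(x). \tag{3}$$

*If the pair has gain $L$, these strategies are $(L+1)$-firm.*

PROOF. We attach an *instruction* to each pair of a player and a nonblank ticket. A constant instruction says to report a fixed label. A threshold instruction $(a,b,\lambda,g,t)$ for player $i$ says to report $a$ if $\lambda E_i g(x)>t$, and $b$ otherwise.

For $f\in F_i$, *drawing from $(a,b,f)$* means the following. Choose a term $(\lambda,g)$ from a fixed convex decomposition of $f$, with probability equal to its weight. Then choose $t$ uniformly in $[-1,1]$. The resulting threshold instruction reports $a$ with probability $(1+f(x))/2$.

Instructions are assigned recursively. The last entry of a child's ticket supplies the randomness.

- A child of the blank ticket picks a uniform pair $a<b$ and draws from $(a,b,g_{ab})$. This gives (3).
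- A child of a constant instruction receives the same constant. The parent's margin is 1.
- A child of $(a,b,\lambda,g,t)$ draws from $(a,b,g)$ with probability $\lambda/(\lambda+1)$. Otherwise it receives the constant $a$ with probability $(1-t)/2$, and the constant $b$ with probability $(1+t)/2$.

Only countably many pairs $(\lambda,g)$ occur, so the strategies can be taken measurable. At a threshold instruction, only $a$ and $b$ can match, and

$$W_i(a\mid x,\tau)-W_i(b\mid x,\tau)=\frac{\lambda E_i g(x)-t}{\lambda+1}.$$

The instruction is therefore optimal, with margin $|\lambda E_i g(x)-t|/(\lambda+1)$. Since $t$ is uniform, this margin is at most $\gamma$ with probability at most $(\lambda+1)\gamma$. □

Nobody else's payment depends on the report made at a blank ticket. Any best response there completes these strategies to an equilibrium.

Ties at the blank ticket can be removed. With probability $\eta$, give its child a constant instruction, drawn from a distribution that gives distinct probabilities to all labels. Each payoff difference is affine in $\eta$ and nonzero at $\eta=1$. So arbitrarily small values of $\eta$ break all ties, preserve firmness, and change $W_i$ by at most $\eta$.

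Given a check $u_i$, define its normalized score

$$W_i^u(a\mid x)=\frac1m+\frac{1}{m-1}\Big(U_i(a,x)-\frac1m\sum_bU_i(b,x)\Big).$$

It ranks labels exactly as $U_i$ does. It equals the right side of (3) when $g_{ab}=u_i(a,\cdot)-u_i(b,\cdot)$.

THEOREM 5.3 (UNIVERSALITY). *For every two-player information structure and queries $T_1,T_2$, the following are equivalent.*

1. *Both queries are checkable.*
2. *Ticketed output agreement has a strict equilibrium in which each player answers truthfully at the blank ticket.*

*For any checks witnessing the first statement, the equilibrium can be chosen with $W_i(a\mid x,\emptyset)=W_i^u(a\mid x)$.*

PROOF. The second statement implies the first by Proposition 3.1. Conversely, Lemma 4.2 supplies $g_{ab}\in F_j$ with $E_i g_{ab}=U_i(a,\cdot)-U_i(b,\cdot)$. Apply Lemma 5.2. □

By Proposition 3.1, no other mechanism with the same report set can strictly elicit more, even if it knows the prior.

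### 5.1. Incentives that do not depend on the information structure

In Theorem 5.3, the margins at nonblank tickets may be very small. We now bound them uniformly.

THEOREM 5.4 (UNIFORM INCENTIVES). *For every two-player information structure, checks $u_1,u_2$ and $L\ge1$, ticketed output agreement has a strict, $(L+1)$-firm equilibrium in which, for all $i$ and $a$,*

$$\mathbb E\,\big|W_i(a\mid X_i,\emptyset)-W_i^u(a\mid X_i)\big|\le\frac{14}{mL}. \tag{4}$$

*In particular, suppose $T_i(x)$ beats every other label under $U_i$ by at least $\delta>0$, for every $x$. Then player $i$ answers truthfully at the blank ticket, with margin at least $\delta/(2(m-1))$, except with probability at most $28(m-1)/(\delta L)$.*

PROOF. Use Theorem 4.3, with $\varphi=\operatorname{clip}$, to approximate each $u_i(a,\cdot)-u_i(b,\cdot)$ by some $g_{ab}\in S_j$. By Lemma 5.2, the left side of (4) is at most $27/(2mL)$. This leaves room to break ties.

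The truthful label leads every other label by at least $\delta/(m-1)-\sum_a|W_i-W_i^u|$. The sum has mean at most $14/L$, so Markov's inequality gives the last claim. □

The next theorem extends the common-knowledge guarantee of Waggoner and Chen [2013], for yes/no queries, from $\varepsilon=0$ to arbitrary $\varepsilon$. It assumes nothing about the rest of the players' beliefs. Compare Proposition 3.2.

THEOREM 5.5 (APPROXIMATE COMMON KNOWLEDGE). *Let $m=2$, and suppose $\Pr[T_1(X_1)\ne T_2(X_2)]=\varepsilon$. Ticketed output agreement has a strict, 4-firm equilibrium with the following properties, conditional on an answer being recorded. The answer is untruthful with probability at most $4\varepsilon$. It is truthful with margin above $1/6$ with probability at least $1-16\varepsilon$.*

PROOF. Identify the labels with $\pm1$, and apply Proposition 4.4 to $f_i=T_i$. This gives $\sum_i\|T_i-f_i'\|_2^2\le8\varepsilon$. Use Lemma 5.2 with $g_{+-}=s_j$. At the blank ticket, the advantage of the truthful label is $T_iE_i s_j$.

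If this advantage is nonpositive, then $|T_i-f_i'|\ge1$. If it is at most $1/6$, then $|T_i-f_i'|\ge1/2$. Markov's inequality, averaged over the two players, gives both bounds. A sufficiently small tie-breaking perturbation preserves all strict inequalities. □

The rate in (4) cannot be improved for this mechanism.

PROPOSITION 5.6. *Let $m=2$ and $c\ge1$. There are an information structure and a check for which every $c$-firm equilibrium makes the left side of (4) at least $1/(8c)$.*

PROOF. Let $X_1,X_2$ be uniform signs with $\mathbb E[X_1X_2]=\xi=1/(4c)$, and let $u_i(a,y)=\mathbf 1[a=y]$. Let $p$ be the supremum, over players and tickets, of the probability that the report at a random child depends on the signal.

At any ticket, the advantage of $+1$ over $-1$ differs between the two signals by at most $2\xi p$. If the best response depends on the signal, both margins are therefore at most $2\xi p$. Firmness gives $p\le2c\xi p=p/2$, so $p=0$.

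Hence $W_i(a\mid x,\emptyset)$ does not depend on $x$, whereas $W_i^u(a\mid x)=(1+\xi ax)/2$. The mean error is at least $\xi/2$. □

### 5.2. Biased players

One reason to want margins is that players may slightly prefer some answers. A small bias at each depth might be amplified along the chain of tickets. We show that the players can compensate for it in equilibrium.

Let the labels be $\pm1$. Suppose player $i$ gains extra utility $\theta_i(x)$ from reporting $+1$. The functions $\theta_i$ are known to the players but not to the designer, and do not depend on tickets.

In the *signed* mechanism, each ticket entry also carries an independent uniform sign. A player's *effective label* is her report times the last sign on her ticket. The scored player is paid if her report equals her peer's effective label.

THEOREM 5.7. *Let $L\ge1$, and suppose $|\theta_i(x)|\le\pi/(L+1)$ for all $i$ and $x$. For any checks, the signed mechanism has a strict equilibrium whose match probabilities satisfy (4) with $m=2$.*

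PROOF. Apply Theorem 4.3 with $\beta=(L+1)\theta_i(x)/\pi$, and modify the instructions of Lemma 5.2 as follows.

Consider a threshold instruction with function $g$ and threshold $t$, on a ticket whose last sign is $o$. Put $z=LE_i g(x)$. The player reports $\operatorname{sign}(o(z-t)+\beta)$. Her effective label is $\operatorname{sign}(z-t+o\beta)$, whose mean over $t$ and $o$ is $\varphi(z)$. So every function in $S_i$ can be drawn as a mean effective label.

With probability $L/(L+1)$, her child draws from $og\in S_j$. Otherwise the child receives a constant effective label with mean $-ot$. Her utility advantage for $+1$ is

$$\frac{\pi\,o(z-t)}{L+1}+\theta_i(x)=\frac{\pi}{L+1}\big(o(z-t)+\beta\big).$$

Her instruction is thus almost surely the unique best response.

A player with a constant effective label is supported by children whose effective label always equals her report. This is strict because $|\theta_i|<\pi$.

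At the blank ticket, proceed as in Theorem 5.4. Break ties by mixing in the constant effective label $+1$. □

Thus biases of size $\theta$ cause mean error $O(\theta/\pi)$, on every information structure.

### 5.3. Mechanisms for Many Players

Let there be $n\ge2$ players and labels $\pm1$. A check may now depend on all other signals $X_{-i}$. This can be essential, for instance when a player's signal is the parity of two others.

Draw $K$ and $R_1,R_2,\dots$ as before. Draw a sequence of players $i_0,i_1,\dots$, with $i_0$ uniform and each later player uniform among those different from her predecessor. The scored player $i_K$ receives $(i_0,R_1,i_1,\dots,R_K,i_K)$. Each other player $j$ receives that string followed by $(R_{K+1},j)$.

The scored player is paid 1 if her label equals the product of all the other labels. The ticket $(i_0)$ counts as blank. The holder of any other ticket is scored with probability $\rho/(n-1+\rho)>0$.

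THEOREM 5.8. *For every finite $n$-player information structure, yes/no queries $T_1,\dots,T_n$ are answered truthfully at blank tickets in some strict equilibrium of this mechanism if and only if all are checkable.*

PROOF. Necessity follows as in Proposition 3.1.

For sufficiency, let $V_j$ be the space of functions $E_j g$, where $g$ ranges over functions of $X_{-j}$. Let $P_j$ be orthogonal projection onto $V_j$ under the law of $X_j$. For any function $v$ of $X_j$, the residual $v-P_jv$ is orthogonal to every function of $X_{-j}$. Replacing factors one at a time gives

$$E_i\prod_{j\ne i}v_j=E_i\prod_{j\ne i}P_jv_j .$$

Products span all functions of $X_{-i}$. So for each $v\in V_i$ there is $c_v>0$ such that $c_vv$ is a finite convex combination of functions $E_i\prod_{j\ne i}v_j$, with $v_j\in V_j\cap C_j$.

To *realize* $v$, the children use their shared last random number to select a term of this combination and independent uniform thresholds $t_j\in[-1,1]$. Child $j$ receives the instruction $(v_j,t_j)$, which says to report $\operatorname{sign}(v_j(X_j)-t_j)$. The product of their reports then has conditional mean $c_vv(X_i)$.

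The children of an instruction $(v,t)$ realize $v$ with probability $1/(1+c_v)$. Otherwise they receive constant instructions whose product has mean $-t$. Given that she is scored, the parent's advantage for $+1$ is $c_v(v(x)-t)/(1+c_v)$. Her instruction is therefore almost surely the unique best response.

A constant instruction is supported by constant children with the required product. Finally, the children of player $i$'s blank ticket realize $U_i(+1,\cdot)-U_i(-1,\cdot)\in V_i$. □

## 6. COMPARISON OF MECHANISMS FOR ELICITING INFORMATION

Table I compares the guarantees for a single task.

**Table I.**

| | Peer prediction | Bayesian truth serum | Output agreement | With tickets |
|---|---|---|---|---|
| Designer knows the prior | yes | no | no | no |
| Further assumptions | distinct beliefs | large, conditionally i.i.d. population; distinct beliefs | none | none |
| Report | signal | signal and prediction | one label | one label |
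| Elicits in equilibrium | signal | signal | common knowledge | any checkable query |

Our results are consistent with the impossibility theorem of Waggoner and Chen [2013]. Their proof uses an informed player whose peers know nothing, and her nonconstant queries are not checkable. Moreover, our reports at nonblank tickets depend on the information structure, rather than following a fixed query.

The last column has costs. The players must coordinate on strategies that depend on the information structure, and we give no efficient procedure for finding them. Tickets contain real numbers and have unbounded length, although their expected length is constant for fixed $\rho$. We also do not select among equilibria. Constant reporting remains one, and Theorem 5.3 applies to every checkable query, including queries the designer did not intend.

## 7. CONCLUSIONS

With two players, finite signals and a common prior, paying for agreement can strictly elicit every answer that observing the peer could elicit. The designer needs no prior and receives one label from each player. If she accepts a small probability of error, then for queries whose checks have a fixed margin, the incentives need not weaken as the players' information becomes richer.

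Two questions remain open. Can the same guarantees hold when both players are always paid for a match? And can the approximate guarantee of Theorem 5.5 be obtained with finitely many tickets, which Theorem 3.3 rules out only for exact universality?
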